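# Optimal Error Rates for Mixed-Precision Hankel Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the completion of a rank-$r$ Hankel matrix, formed from an array of length $M$, using $m_1$ dithered one-bit samples of step $\Delta_1$ and $m_2$ dithered multi-bit samples of step $\Delta_2$. Once the array carries $r\,\mathrm{polylog}(M)$ suitably placed multi-bit converters, the optimal error per entry is of order
$$\frac{r\log M}{m_1/\Delta_1+m_2/\Delta_2}$$
over a wide range of parameters. We prove this in the $\ell_1$-norm for all consistent pairs simultaneously, and in the Frobenius norm for nuclear norm minimization applied to a fixed signal. No incoherence or angular separation is assumed. A matching lower bound holds for every estimator and every arrangement of the converters. It also shows that, with too few multi-bit converters, the one-bit rate cannot be improved.

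## I. Introduction

Networked automotive radars synthesize a long sparse array by sending their measurements to a fusion center. To save bandwidth, most channels can be reduced to one bit while a few keep several bits. The Hankel matrix of the full array response has rank at most the number of targets, so the missing data can be sought by quantized matrix completion.

Eamaz, Yeganegi, Hu, Soltanalian and Sun [1] proposed this scheme. Their Theorem 1 states that two bounded $n_1\times n_2$ matrices of rank at most $r$ with the same quantized samples satisfy $\|\mathbf X-\mathbf Y\|_1\lesssim \varepsilon n_1n_2$ with high probability, once the number of samples exceeds $\varepsilon^{-2}r(n_1+n_2)$ times a logarithm. This guarantee has three limitations. The error decays only as the inverse square root of the sample size. The required sample size exceeds the number $M=n_1+n_2-1$ of antennas in the full array. Finally, the multi-bit quantizer enters only through its total range, so extra bits give no gain.

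Other guarantees for one-bit completion [2]–[4] treat unstructured matrices and also need at least order $r(n_1+n_2)$ samples. For spectrally sparse signals, Fu and Chi [5] obtain error $\sqrt{r\log M/m}$ from $m$ one-bit Gaussian measurements under a separation condition. Decay of order $1/m$ for consistent reconstruction is known for random frames [6] and, up to logarithms, for Gaussian projections [7]. Without quantization, Hankel completion is analyzed under incoherence in [8], and interpolation without a frequency gap in [9], [10]. Treating quantization as bounded noise in those results leaves an error of the order of the step.

In this paper, we determine the optimal rate for the Hankel problem of [1]. Under uniform sampling of entries, we replace $\varepsilon^{-2}r(n_1+n_2)$ by $\varepsilon^{-1}r$, again times one logarithm. When the multi-bit converters are denser near the ends of the array, we obtain the rate in the abstract, which decays exponentially in their bit depth. A semidefinite program attains this rate, and no estimator does better.

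The proofs adapt several known ideas. Lemma 2 is a finite version of one direction of Peller's description of trace-class Hankel operators [11]. Lemma 3 is a margin bound for voting classifiers, proved by Maurey's sampling argument as in [12]; see [13] for tight forms. Summing such estimates over amplitude levels follows work on subsampled Fourier matrices [14].

*Notation:* We write $[M]=\{1,\dots,M\}$. The entrywise $\ell_1$, Frobenius and nuclear norms are $\|\cdot\|_1$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_\star$. The largest absolute real or imaginary part of an entry is $\|\cdot\|_{\max}$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\omega$ is a primitive $M$-th root of unity. The dithered quantizer is
$$\mathcal Q_\Delta(u)=\Delta\left(\left\lfloor\frac{u+\tau}{\Delta}\right\rfloor+\frac12\right),\qquad \tau\sim\mathcal U_{[-\Delta/2,\Delta/2]} .$$
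Its *thresholds* are the points of $\Delta\mathbb Z-\tau$. A fixed interval of length $a$ contains a threshold with probability $\min(1,a/\Delta)$.

## II. Sparse Array Completion with Mixed-Precision ADCs

### A. Array Model and Converter Placement

Let $M\ge4$, $n_1=\lceil M/2\rceil$, $n_2=M+1-n_1$ and $n=\sqrt{n_1n_2}$, so that $M/2\le n\le M$. An array response $\mathbf x\in\mathbb C^M$ has the Hankel matrix $\mathbf X=\mathcal H(\mathbf x)=[x_{i+k-1}]\in\mathbb C^{n_1\times n_2}$. The value $x_t$ appears $w_t=\min(t,M+1-t)$ times. Thus $\sum_t w_t=n^2$, and $L:=\sum_t 1/w_t\le 2(1+\log M)$. For $1\le r<n_1$, define
$$\mathcal K_r^{\mathrm H}=\{\mathcal H(\mathbf x):\ \operatorname{rank}\mathcal H(\mathbf x)\le r,\ \|\mathbf x\|_{\max}\le\alpha\}.$$
This set contains every bounded response of $r$ far-field targets, however close their angles.

There are $m=m_1+m_2\ge1$ samples. Sample $i$ quantizes the real and imaginary parts of $x_{t_i}$ with step $\Delta_{(i)}$ and complex dither $\tau_i$, and returns $q_i$. For $m_1$ samples the step is $\Delta_1\ge2\alpha$, so each part gives one bit. For the other $m_2$, called multi-bit, the step is $\Delta_2\le\Delta_1$, and each part gives at most $B=\log_2(2+2\alpha/\Delta_2)$ bits.

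All positions and all real and imaginary dithers are independent and known to the decoder. An antenna drawn twice receives fresh dithers.

Fix $\delta\in(0,1)$ and put $\ell=\log(2M/\delta)$. We use the following conditions, in which $C_1$ is a sufficiently large absolute constant.

- **(A0)** $\Pr(t_i=t)\ge w_t/(4n^2)$ for all $i,t$.
- **(A1)** $\Pr(t_i=t)\ge 1/(2M)$ for all $i,t$.
- **(E)** Every multi-bit sample satisfies $\Pr(t_i=t)\ge 1/(2Lw_t)$ for all $t$, and $m_2\ge C_1\,r\log^2(2r)\log(2M)\,\ell$.

Uniform sampling of matrix entries, as in [1], satisfies (A0). Condition (A1) implies (A0), because $w_t/n^2\le 2/M$. All the placement requirements hold if the one-bit positions are uniform and the multi-bit positions have law $\frac1{2M}+\frac1{2Lw_t}$.

Define
$$\Gamma_1=\frac m{\Delta_1},\qquad \Gamma_2=\frac{m_1}{\Delta_1}+\frac{m_2}{\Delta_2},\qquad \Gamma=\begin{cases}\Gamma_2&\text{if (E) holds},\\ \Gamma_1&\text{otherwise.}\end{cases}$$

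### B. Guarantees for Mixed-Quantized Hankel Completion

**Definition 1.** Two matrices are *consistent* if they produce the same outputs $q_1,\dots,q_m$ under the same positions and dithers.

The *components* of $\mathbf h\in\mathbb C^M$ are the four real vectors $\pm\operatorname{Re}\mathbf h$ and $\pm\operatorname{Im}\mathbf h$. With $\sum_g$ running over them,
$$\|\mathcal H(\mathbf h)\|_{\mathrm F}^2=\sum_g\sum_{t:\,g_t>0}w_tg_t^2. \tag{1}$$
The following lemma prevents a low-rank error from concentrating between the multi-bit antennas.

**Lemma 1.** *Under (E), the following holds with probability at least $1-\delta/2$. For all $\xi>0$ and all $\mathbf h$ with $\|h_{t_i}\|_{\max}\le\xi$ at every multi-bit sample,*
$$\sum_g\sum_{t:\,g_t>3\xi}w_tg_t^2\le\frac{\|\mathcal H(\mathbf h)\|_\star^2}{18r}.$$

Our first theorem has the same form as [1, Theorem 1].

**Theorem 1.** *Assume (A0). With probability at least $1-\delta$, all consistent pairs $\mathbf X,\mathbf Y\in\mathcal K_r^{\mathrm H}$ satisfy*
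$$\frac{\|\mathbf X-\mathbf Y\|_1}{n_1n_2}\le C\,\frac{r\log\big(2M(1+\alpha\Gamma)\big)+\log(1/\delta)}{\Gamma}.$$

Lemma 1 and Theorem 1 are proved in Appendices A and B.

Finding a consistent matrix of rank $r$ is a nonconvex problem, so we next consider a convex decoder. We also allow noise. The input of sample $i$ may be $x_{t_i}+e_i$, where $\|e_i\|_{\max}\le\sigma$ and $e_i$ may depend on all positions and dithers. The coarse outputs remain single bits if $\alpha+\sigma\le\Delta_1/2$. The decoder is the semidefinite program
$$\underset{\mathbf y\in\mathbb C^M}{\text{minimize}}\ \|\mathcal H(\mathbf y)\|_\star\quad\text{subject to}\quad \|\mathbf y\|_{\max}\le\alpha,\quad \|y_{t_i}+\tau_i-q_i\|_{\max}\le\frac{\Delta_{(i)}}2+\sigma,\ \ i\in[m]. \tag{2}$$
It does not use $r$.

**Theorem 2.** *Assume (A1). Fix $\mathbf x$ with $\|\mathbf x\|_{\max}\le\alpha$, and let $\mathbf X_r$ be a rank-$r$ truncated singular value decomposition of $\mathbf X=\mathcal H(\mathbf x)$. With probability at least $1-\delta$, every minimizer $\widehat{\mathbf x}$ of (2) satisfies*
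$$\frac{\|\mathcal H(\widehat{\mathbf x})-\mathbf X\|_{\mathrm F}}{\sqrt{n_1n_2}}\le C\left(\frac{r\log(2M/\delta)}{\Gamma}+\sigma+\frac{\|\mathbf X-\mathbf X_r\|_\star}{\sqrt{r\,n_1n_2}}\right).$$

The proof is in Appendix C. For noiseless data and $\mathbf X\in\mathcal K_r^{\mathrm H}$, only the first term remains. Since $\|\cdot\|_1/n^2\le\|\cdot\|_{\mathrm F}/n$, the bound also holds for the $\ell_1$ error per entry.

## III. Optimality Investigation

**Theorem 3.** *Let $r\le2^{-16}M$ and $\sigma=0$. Let the positions have any law that is independent of the signal and the dithers. For every estimator $\widehat{\mathbf X}$ there is $\mathbf X\in\mathcal K_r^{\mathrm H}$, generated by $r$ undamped sinusoids, such that with probability at least $1/2$,*
$$\frac{\|\widehat{\mathbf X}-\mathbf X\|_1}{n_1n_2}\ge c\min\left\{\frac{\alpha}{\sqrt{\log M}},\ \frac{r\log(M/r)}{\Gamma_2}\right\}.$$
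*If $m_2B\le c\,r\log(M/r)$, the same holds with $\Gamma_1$ in place of $\Gamma_2$.*

The proof is in Appendix D. To compare the bounds, let $M$ be large, $r\le M^{0.9}$, $\delta=1/M$ and $\alpha\Gamma\ge r\log^{3/2}M$. Under (A1), Theorems 2 and 3 give the noiseless minimax error up to absolute constants, in both normalized norms:

| Multi-bit converters | Minimax error |
|---|---|
| $m_2\le c\,r\log(M/r)/B$ | $\Delta_1\,r\log M/m$ |
| $m_2\ge C\,r\log^2(2r)\log^2M$, placed as in (E) | $r\log M/(m_1/\Delta_1+m_2/\Delta_2)$ |

The uniform bound of Theorem 1 has the same order whenever $\alpha\Gamma$ is at most a fixed power of $M$.

The exponential gain in $B$ is lost if the Hankel structure is dropped, or if all converters are placed uniformly.

**Proposition 1.**

*(a) Suppose $rn_2\le m\le n_1n_2/4$. For any $m$ sampled entries, some matrix $\mathbf X\in\{0,\alpha\}^{n_1\times n_2}$ of rank at most $r$ vanishes on all of them and has $\|\mathbf X\|_1/n^2\ge\alpha rn_2/(16m)$.*

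*(b) Suppose all positions are uniform on $[M]$ and $m\le M/8$. Some fixed $\mathbf X\in\mathcal K_1^{\mathrm H}$ is consistent with $\mathbf 0$ with probability at least $3/4$ and has $\|\mathbf X\|_{\mathrm F}/n\ge c\alpha/\big(m(B+\log m)\big)$.*

The proof is in Appendix E.

## IV. Discussion

With enough suitably placed multi-bit converters, the accuracy of Hankel completion is governed by the total threshold density $m_1/\Delta_1+m_2/\Delta_2$. This gives a worst-case answer to the question about converter arrangement raised in [1]. All random arrangements satisfying (A1) and (E) are optimal up to constants in the range above. Under uniform placement, however, the worst-case Frobenius error over $\mathcal K_r^{\mathrm H}$ decays no faster than $1/B$, rather than as $2^{-B}$.

Some limitations remain. Theorem 2 concerns a fixed signal, whereas Theorem 1 is uniform. The two thresholds for $m_2$ differ by a factor of order $B\log^2(2r)\log M$. The constants are not optimized, and deterministic MIMO geometries are not covered.

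## Appendix A: Proof of Lemma 1

We first show that the nuclear norm controls a Fourier expansion on each dyadic part of the array.

**Lemma 2.** *There are a partition of $[M]$ into blocks $I$, numbers $b_I$ with $|I|\le b_I\le w_t<2b_I$ for $t\in I$, and families $\mathcal D_I$ of at most $4M$ functions $I\to[-1,1]$, with the following property. For every $\mathbf h\in\mathbb C^M$ there are $A_I\ge0$ such that each component of $\mathbf h$, restricted to $I$, lies in $A_I\operatorname{conv}\mathcal D_I$, and*
$$\sum_I b_IA_I\le18\|\mathcal H(\mathbf h)\|_\star. \tag{3}$$

*Proof.* For any $\mathbf Z\in\mathbb C^{n_1\times n_2}$, expand its antidiagonal sums as
$$\sum_{i+k-1=t}Z_{ik}=\sum_{l=1}^Mc_l\omega^{lt},\qquad t\in[M].$$
If $\mathbf Z=\mathbf u\mathbf v^\top$, then $|c_l|=|\hat u_l||\hat v_l|/M$, where $\hat u_l=\sum_iu_i\omega^{-li}$. Cauchy–Schwarz and Parseval give $\sum_l|c_l|\le\|\mathbf u\|_2\|\mathbf v\|_2$. By the singular value decomposition, $\sum_l|c_l|\le\|\mathbf Z\|_\star$ for every $\mathbf Z$.

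Let $\mathbf H=\mathcal H(\mathbf h)$. For $b=1,2,4,\dots$ with $b\le n_1$, put
$$I=[b,2b)\cap[n_1],\qquad b_I=b,\qquad R=(b/4,2b)\cap[n_1].$$
Let $\mathbf H_I$ agree with $\mathbf H$ on $R\times R$ and vanish elsewhere. For $t\in I$, its $t$-th antidiagonal sum is $\rho_th_t$, where
$$\rho_t=\#\{(i,k)\in R^2:i+k=t+1\}\ge t-2\lfloor b/4\rfloor\ge b/2.$$
Hence, on $I$,
$$h_t=\frac2b\sum_lc_l\,\frac{b\,\omega^{lt}}{2\rho_t},\qquad \sum_l|c_l|\le\|\mathbf H_I\|_\star .$$
Let $\mathcal D_I$ consist of the real and imaginary parts of the functions $\pm b\,\omega^{lt}/(2\rho_t)$. This family is symmetric and $2\sqrt2\le3$, so we may take $A_I=3\|\mathbf H_I\|_\star/b$.

Two sets $R$ are disjoint when their scales differ by a factor of at least $8$. The nuclear norms of disjoint diagonal blocks of $\mathbf H$ sum to at most $\|\mathbf H\|_\star$. Splitting the scales into three classes therefore gives $\sum_I\|\mathbf H_I\|_\star\le3\|\mathbf H\|_\star$.

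The remaining $M-n_1\le n_1$ indices are treated in the same way after reversing rows and columns, which maps $t$ to $M+1-t$. Adding the two halves gives (3). ∎

On a block $I$, write $\mu(S)=|S|/b_I\le1$ for $S\subseteq I$.

**Lemma 3.** *Fix a block $I$, $\nu>0$ and $\delta'\in(0,1)$. Let $T_i$ be finitely many independent random elements of $I\cup\{*\}$ with $\sum_i\Pr(T_i=t)\ge\nu/b_I$ for all $t\in I$. With probability at least $1-\delta'$, the following holds for all $A,\lambda>0$ and all $g\in A\operatorname{conv}\mathcal D_I$. If $g_{T_i}\le\lambda$ whenever $T_i\in I$, then $\theta=\mu\{g>3\lambda\}$ is zero or satisfies*
$$\nu\lambda^2\theta\le36A^2\log(2M/\delta')\log(16/\theta).$$

*Proof.* Deleting points only weakens the hypothesis on $g$. After independent thinning, we may therefore assume $\sum_i\Pr(T_i=t)=\nu/b_I$ for all $t\in I$. Put $N(S)=\#\{i:T_i\in S\}$ and $\ell'=\log(2M/\delta')$. Independence gives
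$$\mathbb Ee^{-N(S)}\le e^{-\nu\mu(S)/2},\qquad \mathbb Ee^{N(I)}\le e^{2\nu}.$$

Let $\mathcal S_s$ be the family of sets $\{\phi_1+\dots+\phi_s>z\}$ with $\phi_l\in\mathcal D_I$ and $z\in\mathbb R$. It has at most $(4M)^s(M+1)\le(2M)^{3s}$ members. By Markov's inequality and a union bound, with probability at least $1-\delta'$,
$$N(I)\le2\nu+\ell',\qquad N(S)\ge\tfrac12\nu\mu(S)-4s\ell'\quad\text{for all }s\ge1,\ S\in\mathcal S_s. \tag{4}$$

Fix an outcome satisfying (4), and take $g$ as in the statement with $\theta>0$. Then $A>3\lambda$, so
$$s:=\lceil2A^2\lambda^{-2}\log(16/\theta)\rceil\le3A^2\lambda^{-2}\log(16/\theta).$$
Draw $\phi_1,\dots,\phi_s$ independently from a law on $\mathcal D_I$ with mean $g/A$. Set $\tilde g=\frac As\sum_l\phi_l$ and $S=\{\tilde g>2\lambda\}\in\mathcal S_s$.

By Hoeffding's inequality, each of the events $\pm(\tilde g_t-g_t)\ge\lambda$ has probability at most $e^{-s\lambda^2/(2A^2)}\le\theta/16$. Averaging over the $\phi_l$ thus gives $\mathbb E\mu(S)\ge15\theta/16$ and $\mathbb EN(S)\le\theta N(I)/16$. By (4),
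$$\tfrac{15}{32}\nu\theta-4s\ell'\le\tfrac18\nu\theta+\tfrac1{16}\ell'.$$
Hence $\nu\theta\le12s\ell'$, which proves the claim. ∎

We will also use the following consequence of $w_t<2b_I$:
$$\sum_{t\in I:\ 3\lambda<g_t\le6\lambda}w_tg_t^2\le72\,(b_I\lambda)^2\,\mu\{g>3\lambda\}. \tag{5}$$

*Proof of Lemma 1.* On each block, apply Lemma 3 to the multi-bit positions falling in it, with $\nu=m_2/(4L)$ and $\delta'=\delta/(2M)$. There are at most $M$ blocks, so all conclusions hold with probability at least $1-\delta/2$. Put $\kappa=\ell/\nu$. By (E), for large $C_1$,
$$\kappa\le\frac{C}{C_1r\log^2(2r)}\le1. \tag{6}$$

Fix $\mathbf h$ and $\xi$ as in the lemma, a component $g$, and a block with $A=A_I>0$. For $j\ge0$, put $\lambda_j=2^j\xi$ and $\theta_j=\mu\{g>3\lambda_j\}$. Since $\log(2M/\delta')\le2\ell$, every nonzero $\theta_j$ satisfies
$$\lambda_j^2\theta_j\le72\kappa A^2\log(16/\theta_j). \tag{7}$$

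We bound $\sum_j\lambda_j^2\theta_j$ in three ranges.

- Levels with $\lambda_j^2\le\kappa A^2$ contribute at most $\frac43\kappa A^2$.
- Levels with $\lambda_j\ge A$ have $\theta_j=0$.
- At most $1+\log_2(1/\kappa)$ levels remain. Each contributes at most $72\kappa A^2\log(16/\kappa)$. This is immediate if $\theta_j\le\kappa$, and follows from (7) otherwise.

Thus $\sum_j\lambda_j^2\theta_j\le C\kappa\log^2(16/\kappa)A^2$. By (5) and (3),
$$\sum_g\sum_{t:\,g_t>3\xi}w_tg_t^2\le C\kappa\log^2(16/\kappa)\sum_I(b_IA_I)^2\le C\kappa\log^2(16/\kappa)\,\|\mathcal H(\mathbf h)\|_\star^2 .$$
The function $\kappa\log^2(16/\kappa)$ is increasing on $(0,1]$. By (6), the last coefficient is at most $1/(18r)$ when $C_1$ is large enough. ∎

## Appendix B: Proof of Theorem 1

Here and in Appendix C we select a set $J$ of samples and a step $\Delta$.

- *Fine case:* (E) holds and $m_2/\Delta_2>m_1/\Delta_1$. Let $J$ be the multi-bit samples and $\Delta=\Delta_2$.
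- *Coarse case:* otherwise. Let $J=[m]$ and $\Delta=\Delta_1$.

In both cases, all steps in $J$ are at most $\Delta$, and
$$|J|/\Delta\ge\Gamma/2. \tag{8}$$

**Lemma 4.** *For every $\gamma>0$, the vectors $\mathbf x$ with $\mathcal H(\mathbf x)\in\mathcal K_r^{\mathrm H}$ are covered by closed $\|\cdot\|_{\max}$-balls of radius $\gamma$ centered on a set $\mathcal N$ with $\log|\mathcal N|\le Cr\log(2M(1+\alpha/\gamma))$.*

*Proof.* We use two published facts.

First, for $r<n_1\le n_2$, the set $\{\mathbf x:\operatorname{rank}\mathcal H(\mathbf x)\le r\}$ is the closure of the set of exponential sums $x_t=\sum_{l=1}^rs_lz_l^{t-1}$ with $s_l,z_l\in\mathbb C$ [15, Prop. 9.7]. Here the Zariski and Euclidean closures agree, since the sums form the image of a complex polynomial map.

Second, $P\ge k$ real polynomials of degree at most $D$ in $k$ variables take at most $(8eDP/k)^k$ sign patterns in $\{-,0,+\}^P$. This is Warren's bound in the form of [16, Cor. 2.1].

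Apply the second fact to $\operatorname{Re}x_t-p\gamma$ and $\operatorname{Im}x_t-p\gamma$, for $t\in[M]$ and integers $|p|\le\lceil2\alpha/\gamma\rceil$. These are polynomials of degree at most $M$ in $4r$ real variables. Two exponential sums of max norm at most $2\alpha$ with the same pattern are within distance $\gamma$. Choose one such sum for each pattern that occurs. The resulting finite union of balls is closed, so the first fact completes the proof. ∎

*Step 1: the truncated error.* Take $\gamma=1/\Gamma$. For a real vector $g$, define
$$d(g)=n^{-2}\sum_tw_t\min(|g_t|,\Delta).$$
Fix $\mathbf x',\mathbf y'\in\mathcal N$ and let $g'=\operatorname{Re}(\mathbf x'-\mathbf y')$. Say that sample $i\in J$ *cuts* this pair if a threshold of its real part lies between $\operatorname{Re}x'_{t_i}$ and $\operatorname{Re}y'_{t_i}$, at distance greater than $\gamma$ from both.

By (A0), this has probability at least $(d(g')-2\gamma)/(4\Delta)$. By (8), the probability that no sample cuts the pair is at most $\exp(-\Gamma(d(g')-2\gamma)/8)$. The same holds for imaginary parts. With probability at least $1-\delta/2$, therefore, every uncut pair satisfies, in the corresponding part,
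$$d(g')\le2\gamma+8\Gamma^{-1}\log(4|\mathcal N|^2/\delta).$$

Let $\mathbf X=\mathcal H(\mathbf x)$ and $\mathbf Y=\mathcal H(\mathbf y)$ be consistent, and put $\mathbf h=\mathbf x-\mathbf y$ and $\mathbf H=\mathcal H(\mathbf h)$. Their approximants in $\mathcal N$ cannot be cut, since the cutting threshold would separate $\mathbf x$ from $\mathbf y$. Hence
$$d(\operatorname{Re}\mathbf h),\ d(\operatorname{Im}\mathbf h)\le\varepsilon:=\frac{4+8\log(4|\mathcal N|^2/\delta)}{\Gamma}. \tag{9}$$

*Step 2: removing the truncation.* In the coarse case, $\|\mathbf h\|_{\max}\le2\alpha\le\Delta$, so (9) gives $\|\mathbf H\|_1\le2\varepsilon n^2$.

In the fine case, also assume the event of Lemma 1. Consistency allows $\xi=\Delta$. Since $\operatorname{rank}\mathbf H\le2r$, we have $\|\mathbf H\|_\star^2\le2r\|\mathbf H\|_{\mathrm F}^2$, and so
$$W:=\sum_g\sum_{t:\,g_t>3\Delta}w_tg_t^2\le\|\mathbf H\|_{\mathrm F}^2/9.$$
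For $0\le u\le3\Delta$, we have $u\le3\min(u,\Delta)$ and $u^2\le9\Delta\min(u,\Delta)$. By (1) and (9),
$$9W\le\|\mathbf H\|_{\mathrm F}^2\le W+18\Delta\varepsilon n^2 .$$
Thus $W\le\frac94\Delta\varepsilon n^2$, and
$$\|\mathbf H\|_1\le6\varepsilon n^2+\frac W{3\Delta}\le7\varepsilon n^2.$$
Lemma 4 now gives the stated bound. ∎

## Appendix C: Proof of Theorem 2

Put $\zeta=\|\mathbf X-\mathbf X_r\|_\star$. For an absolute constant $C_0\ge36$ chosen below, define the deterministic quantities
$$F=C_0\left(\frac{nr\ell}\Gamma+n\sigma+\frac\zeta{\sqrt r}\right),\qquad \lambda_j=\frac{2^jF}{9n},\qquad \mathcal J=\{j\ge0:\lambda_j<2\Delta,\ 3\lambda_j<F\}.$$
Then $\lambda_j\ge4\sigma$ and $|\mathcal J|\le3M$.

*Step 1: samples with a nearby threshold.* Fix $j\in\mathcal J$. Mark sample $i\in J$ if a threshold of its real part lies in
$$\big(\operatorname{Re}x_{t_i}+\sigma,\ \operatorname{Re}x_{t_i}+\sigma+\lambda_j/2\big).$$
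Given $t_i$, this has probability at least $\lambda_j/(2\Delta)$. The marks do not depend on the noise. At a marked sample the noisy input lies below that threshold, so every feasible $\mathbf y$ satisfies
$$\operatorname{Re}(y_{t_i}-x_{t_i})\le2\sigma+\lambda_j/2\le\lambda_j.$$
Define marks for the other three components symmetrically.

By (A1) and (8), the expected number of marked samples at each antenna is at least $\Gamma\lambda_j/(8M)$. Apply Lemma 3 to the marked samples for each component, block and $j\in\mathcal J$, with
$$\nu=\frac{b_I\Gamma\lambda_j}{8M},\qquad \delta'=\frac{\delta}{24M^2}.$$
With probability at least $1-\delta/2$, we obtain the following. For every feasible $\mathbf y$ and each component $g$ of $\mathbf h=\mathbf y-\mathbf x$, the number $\theta=\theta_{g,I,j}:=\mu\{t\in I:g_t>3\lambda_j\}$ is zero or satisfies
$$(b_I\lambda_j)^3\,\theta\le Cz_I^3\log(16/\theta),\qquad z_I^3:=\frac{M\ell}{\Gamma}(b_IA_I)^2 .$$
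Here $A_I$ is given by Lemma 2 for $\mathbf h$. Since $\log(16/\theta)\le C\theta^{-1/5}$, it follows that
$$\theta_{g,I,j}\le\min\left\{1,\ C\Big(\frac{z_I}{b_I\lambda_j}\Big)^{5/2}\right\}.$$
Summing geometric series on the two sides of $b_I\lambda_j=z_I$ gives $\sum_{j\in\mathcal J}(b_I\lambda_j)^2\theta_{g,I,j}\le Cz_I^2$. By (3) and the inequality $\sum a_I^{4/3}\le(\sum a_I)^{4/3}$ for $a_I\ge0$,
$$\sum_g\sum_I\sum_{j\in\mathcal J}(b_I\lambda_j)^2\theta_{g,I,j}\le C\Big(\frac{M\ell}\Gamma\Big)^{2/3}\|\mathcal H(\mathbf h)\|_\star^{4/3}. \tag{10}$$
In the fine case, also assume the event of Lemma 1. The total failure probability is at most $\delta$.

*Step 2: reduction to an error of size $F$.* Suppose a minimizer has Frobenius error greater than $F$. The set of feasible $\mathbf y$ with $\|\mathcal H(\mathbf y)\|_\star\le\|\mathbf X\|_\star$ is convex and contains both $\mathbf x$ and that minimizer. It therefore contains a point $\mathbf x+\mathbf h$ for which $\mathbf H=\mathcal H(\mathbf h)$ has $\|\mathbf H\|_{\mathrm F}=F$.

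We use the standard decomposition of [17]. Let $\mathbf H_2$ be the compression of $\mathbf H$ to the orthogonal complements of the column and row spaces of $\mathbf X_r$, and let $\mathbf H_1=\mathbf H-\mathbf H_2$. Then $\operatorname{rank}\mathbf H_1\le2r$, $\|\mathbf H_1\|_{\mathrm F}\le F$, and
$$\|\mathbf X_r\|_\star+\zeta\ge\|\mathbf X+\mathbf H\|_\star\ge\|\mathbf X_r\|_\star+\|\mathbf H_2\|_\star-\|\mathbf H_1\|_\star-\zeta .$$
Consequently,
$$\|\mathbf H\|_\star\le2\sqrt{2r}\,F+2\zeta\le3\sqrt r\,F. \tag{11}$$

*Step 3: splitting the energy.* Put $\xi=\Delta+2\sigma$. The sum (1) equals $F^2$, and we divide its terms into three groups.

- **Terms with $g_t>3\xi$.** In the coarse case there are none, since $g_t\le2\alpha\le\Delta$. In the fine case, two feasible vectors differ by at most $\xi$ in each part at every multi-bit sample. Lemma 1 and (11) bound these terms by $F^2/2$.
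- **Terms with $0<g_t\le3\lambda_0$.** At most two components are positive at each $t$, so these contribute at most $18n^2\lambda_0^2=2F^2/9$.
- **All other terms.** Each has $3\lambda_j<g_t\le6\lambda_j$ for some $j\ge0$. Then $\lambda_j<\xi\le\Delta+\lambda_j/2$ and $3\lambda_j<g_t\le F$, so $j\in\mathcal J$.

The last group contributes at least $5F^2/18$. By (5), (10) and (11),
$$F^2\le C(M\ell/\Gamma)^{2/3}(\sqrt r\,F)^{4/3}.$$
Since $M\le2n$, this gives $F\le C_2\,nr\ell/\Gamma$, where $C_2$ does not depend on $C_0$. Choosing $C_0>C_2$ yields a contradiction. ∎

## Appendix D: Proof of Theorem 3

*Step 1: a prior.* Let $G=\lfloor M/r\rfloor\ge2^{16}$. A Hamming ball of radius less than $r/2$ in $[G]^r$ has at most $2^rG^{r/2}$ points. Greedy selection gives a code $\mathcal C\subset[G]^r$ with minimum distance at least $r/2$ and $|\mathcal C|\ge G^{r/4}\ge16$.

For $k\in\mathcal C$, consider the $M$-periodic sequence
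$$u^k_t=r^{-1/2}\sum_{l=1}^r\epsilon_l\,\omega^{((l-1)G+k_l)t}.$$
For independent random signs $\epsilon_l$, we have $\mathbb E|u^k_t|^4\le3$. By Markov's and Hoeffding's inequalities, the bounds
$$\frac1M\sum_t|u_t^k|^4\le12,\qquad\|\mathbf u^k\|_{\max}\le\sqrt{2\log(8M)}$$
fail with probability at most $1/4$ and $1/2$, respectively. For each $k$, fix signs for which both hold.

Let $0<a\le\alpha/\sqrt{2\log(8M)}$. Draw $k\in\mathcal C$ and $s\in[M]$ independently and uniformly, and put $x_t=a\,u^k_{t+s}$. Then $\mathcal H(\mathbf x)\in\mathcal K_r^{\mathrm H}$. Because of the random shift, $\mathbb E|x_t|^4\le12a^4$ for every $t$.

*Step 2: separation.* Let $f_t=u^k_{t+s}-u^{k'}_{t+s'}$ with $k\ne k'$. At least $r$ Fourier coefficients of $\mathbf f$ have modulus $r^{-1/2}$. Hence $\frac1M\sum|f_t|^2\ge1$, while $\frac1M\sum|f_t|^4\le192$.

Let $p$ be the fraction of indices with $|f_t|\ge1/2$. Cauchy–Schwarz gives $1\le\frac14+\sqrt{192p}$, so $p\ge1/342$. Any $pM$ of the weights $w_t$ sum to at least $(pM)^2/4$. Therefore $\|\mathcal H(\mathbf f)\|_1\ge c_0n^2$ for an absolute $c_0>0$. An estimate with $\ell_1$ error less than $c_0an^2/2$ thus determines $k$.

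*Step 3: information in one output.* Condition on the positions. Let $Z$ be the real or imaginary part of $x_{t_i}$. Given its dither $\tau$, the corresponding output is determined by the bits $\mathbb 1\{Z\ge z\}$, $z\in\Delta_{(i)}\mathbb Z-\tau$.

The binary entropy in nats satisfies $h_2(p)\le2\sqrt{\min(p,1-p)}$. By subadditivity of entropy, averaging over $\tau$, and the fourth-moment bound, the conditional entropy of this output is at most
$$\frac1{\Delta_{(i)}}\int_{\mathbb R}h_2\big(\Pr(Z\ge z)\big)\,dz\le\frac2{\Delta_{(i)}}\int_{\mathbb R}\min\Big(1,\frac{\sqrt{12}\,a^2}{z^2}\Big)dz\le\frac{Ca}{\Delta_{(i)}}.$$
For a multi-bit output, this entropy is also at most $B$.

The positions and dithers are independent of $k$. The mutual information $\mathsf I$ between $k$ and all the data therefore satisfies
$$\mathsf I\le\min\{Ca\Gamma_2,\ Ca\Gamma_1+2m_2B\}. \tag{12}$$

*Step 4: conclusion.* Choose
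$$a=\min\left\{\frac{\alpha}{\sqrt{2\log(8M)}},\ \frac{c\,r\log(M/r)}{\Gamma_2}\right\}$$
with $c$ small enough that $\mathsf I\le\frac14\log|\mathcal C|$. By Fano's inequality, every estimate of $k$ fails with probability at least
$$1-\frac{\mathsf I+\log2}{\log|\mathcal C|}\ge\frac12.$$
By Step 2, some signal in the support of the prior has error at least $c_0an^2/2$ with probability at least $1/2$.

If $m_2B\le c\,r\log(M/r)$, the second bound in (12) allows the same choice of $a$ with $\Gamma_1$ in place of $\Gamma_2$. ∎

## Appendix E: Proof of Proposition 1

(a) Put $a=\lfloor n^2/(4m)\rfloor\ge n^2/(8m)$. Form $\lfloor n_1/a\rfloor\ge n_1/(2a)\ge r$ disjoint groups of $a$ rows. The $r$ least sampled groups contain at most $2rma/n_1\le rn_2/2$ samples. Hence at least $rn_2/2$ of their $rn_2$ column segments contain no sample.

Set $\mathbf X=\alpha$ on those segments and $\mathbf X=0$ elsewhere. Rows within a group are equal, so the rank is at most $r$. Moreover, $\|\mathbf X\|_1\ge\alpha a\,rn_2/2$, which gives the claim.

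(b) Put $k=\lfloor M/(8m)\rfloor$, $\Lambda=\log(e+8\alpha\Gamma_2)$ and $x_t=\alpha e^{-(t-1)\Lambda/k}$. With probability at least $7/8$, no sample lies in $[k]$. For $t>k$ we have $0<x_t\le1/(8\Gamma_2)$. On that event, a threshold therefore separates $\mathbf x$ from $\mathbf 0$ with conditional probability at most $1/8$.

The matrix $\mathbf X=\mathcal H(\mathbf x)$ has rank one, and
$$\|\mathbf X\|_{\mathrm F}\ge\alpha\sum_{i=1}^{n_1}e^{-2(i-1)\Lambda/k}\ge\frac{\alpha k}{e^2\Lambda}.$$
Finally, $k\ge n/(16m)$, and $\alpha\Gamma_2\le m2^B$ gives $\Lambda\le C(B+\log m)$. ∎

## References

[1] A. Eamaz, F. Yeganegi, Y. Hu, M. Soltanalian, and S. Sun, "Collaborative automotive radar sensing via mixed-precision distributed array completion," arXiv:2403.08168.

[2] A. Eamaz, F. Yeganegi, Y. Hu, S. Sun, and M. Soltanalian, "Automotive radar sensing with sparse linear arrays using one-bit Hankel matrix completion," arXiv:2312.05423.

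[3] M. A. Davenport, Y. Plan, E. van den Berg, and M. Wootters, "1-bit matrix completion," arXiv:1209.3672.

[4] J. Chen, C.-L. Wang, M. K. Ng, and D. Wang, "High dimensional statistical estimation under uniformly dithered one-bit quantization," arXiv:2202.13157.

[5] H. Fu and Y. Chi, "Quantized spectral compressed sensing: Cramér–Rao bounds and recovery algorithms," arXiv:1710.03654.

[6] A. M. Powell and J. T. Whitehouse, "Error bounds for consistent reconstruction: random polytopes and coverage processes," arXiv:1405.7094.

[7] L. Jacques, "Error decay of (almost) consistent signal estimations from quantized Gaussian random projections," arXiv:1406.0022.

[8] Y. Chen and Y. Chi, "Robust spectral compressed sensing via structured matrix completion," arXiv:1304.8126.

[9] X. Chen, D. M. Kane, E. Price, and Z. Song, "Fourier-sparse interpolation without a frequency gap," arXiv:1609.01361.

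[10] D. Cai, X. Chen, X. Shao, and Y. Wang, "Improved algorithms for learning Fourier-sparse signals," arXiv:2608.06385.

[11] V. V. Peller, *Hankel Operators and Their Applications*. Springer, 2003, ch. 6.

[12] R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee, "Boosting the margin: a new explanation for the effectiveness of voting methods," *Ann. Statist.*, vol. 26, 1998.

[13] K. G. Larsen and N. Schalburg, "Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets," arXiv:2511.20407.

[14] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," in *Proc. SODA*, 2016.

[15] J. Harris, *Algebraic Geometry: A First Course*. Springer, 1992.

[16] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, vol. 18, 1995.

[17] B. Recht, M. Fazel, and P. A. Parrilo, "Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization," *SIAM Review*, vol. 52, 2010.
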